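# The Price of a Stable Explanation: Matching Query Bounds for GLIME and Every Method That Approximates It

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Tian and Li bound the number of samples that make LIME and GLIME explanations stable across random seeds. Their bounds are sufficient conditions, obtained by proving convergence. We determine the cost of stability itself. Consider all adaptive randomized methods that approximate the GLIME explanation within a coarse tolerance $\alpha$, and whose outputs under two independent seeds agree within $\epsilon\le\alpha$ with probability $1-\delta$. For every atomless sampler, and every $\alpha$ below a threshold independent of $\epsilon$, the optimal number of model queries is $\Theta((A^2+B^2\log(1/\delta))/\epsilon^2)$, where $A$ and $B$ are explicit first moments. We also find the trade-off between bias and variance over seeds, with the sharp constant at small bias. For the limit of LIME on $d$ features with kernel width $\sigma$, $O(\min\{e^{1/\sigma^2},d\}(d+\log(1/\delta))/\epsilon^2)$ queries suffice. At fixed $\sigma,\epsilon,\delta$ and large $d$, no stable and coarsely faithful method improves on this order.

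## 1 Introduction

Two analysts explain the same prediction with different random seeds. How often must they query the model before their explanations agree? Does agreement become cheaper if a rough explanation will do?

Tan, Tian and Li [15] address the first question for LIME [14] and for their generalization, GLIME. They show that the sampled ridge estimate is within $\epsilon$ of its limit with probability $1-\delta$ once the sample size has the following order.

| Result of [15] | Sampler | Sufficient sample size |
|---|---|---|
| Theorem 4.1 | LIME, fixed ridge constant | $\epsilon^{-2}d^5 2^{4d}e^{4/\sigma^2}\log(4d/\delta)$ |
| Theorem 4.2 | bounded, with exchangeable second moments | $\epsilon^{-2}d^3\log(4d/\delta)$ times sampler-dependent factors |
| Corollary 4.3 | GLIME-Binomial | $\epsilon^{-2}d^5e^{4/\sigma^2}\log(4d/\delta)$ |

Even a sharp convergence rate would leave the second question open, because a method can be stable without converging. It may shrink or round its output, fix some queries in advance, or steer different runs toward the same queries. Lower bounds on estimation error cannot exclude such methods. For any prior on models, fixing a good seed gives perfect stability and preserves the average accuracy.

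We answer both questions by building the hard models around the method under attack. Our contributions are as follows.

- We give a convergence theorem for every sampler, without boundedness or exchangeability. It uses a different estimator of the same limit. For LIME it removes both exponential factors (Theorem 3.1, Corollary 3.2).
- Our main result is that, for every atomless sampler, the same number of queries is necessary for stability, even under coarse fidelity (Theorem 3.3).
- We determine how much variance over seeds can be removed by allowing bias (Theorem 3.5).
- We extend the lower bounds to LIME's finite set of masks. They are tight up to a budget quadratic in the expected number of deleted features. At fixed kernel width, they are tight within a logarithm up to exponential budgets (Theorem 3.6).

## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$, and those hidden in $\asymp$, are positive and universal. A *model* is a measurable $f:\mathbb R^d\to[-1,1]$, namely the black box viewed as a function of the feature vector. Outputs in $[0,1]$ reduce to this case by an affine change.

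### 2.2 A brief introduction to GLIME

Fix a distribution $\mathcal P$ on $\mathbb R^d$, a weight $\kappa\ge0$ and $\lambda\ge0$. The GLIME explanation minimizes $\mathbb E[\kappa(z)(f(z)-v^\top z)^2]+\lambda\|v\|^2$ over $v$, where $z\sim\mathcal P$. It equals
$$w(f)=\mathbb E[a(z)f(z)],\qquad a(z)=\kappa(z)\Sigma^{-1}z,\qquad \Sigma=\mathbb E[\kappa(z)zz^\top]+\lambda I.$$
We assume only that $\Sigma$ is finite and invertible and that $0<\mathbb E\|a\|<\infty$. The limits in the theorems of [15] have $\lambda=0$.

For an integrable $b:\mathbb R^d\to\mathbb R^d$, put
$$A(b)=\mathbb E\|b\|,\qquad B(b)=\max_{\|u\|=1}\mathbb E|\langle u,b\rangle|=\sup_f\|\mathbb E[bf]\|.$$
Write $A=A(a)$, $B=B(a)$ and
$$A_\alpha=\inf\{A(b):B(a-b)\le\alpha\}.$$
Thus $B$ is the largest possible norm of an explanation. When $\kappa=1$, Cauchy–Schwarz gives
$$A^2\le\operatorname{tr}\Sigma^{-1},\qquad B^2\le\|\Sigma^{-1}\|.\tag{1}$$

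GLIME-Binomial has $\kappa=1$, $\lambda=0$ and independent Bernoulli$(p)$ coordinates, where $q=1-p=1/(1+e^{1/\sigma^2})$. Its explanation is also the limit of LIME [15].

### 2.3 Stability is weaker than convergence

A *method with budget $n\ge1$* draws a seed $\omega$, evaluates $f$ at no more than $n$ adaptively chosen points, and outputs $W=W(f,\omega)\in\mathbb R^d$. All its choices are measurable. It knows $a$ and $\mathcal P$, and its computation is unrestricted. Let $W'$ be its output on the same model with an independent seed.

**Definition 2.1.** A method is *$(\epsilon,\delta)$-stable* if $\mathbb P(\|W-W'\|>\epsilon)\le\delta$ for every $f$. It is *$\alpha$-faithful* if $\mathbb P(\|W-w(f)\|\le\alpha)\ge1/2$ for every $f$. Let $N(\epsilon,\delta,\alpha)$ be the least budget of a method with both properties.

**Definition 2.2.** The *bias* of a method is $\sup_f\|\mathbb EW-w(f)\|$, and its *variance* is $\sup_f\mathbb E\|W-\mathbb EW\|^2$. Let $v(n,\alpha)$ be the infimum of the variance over methods with budget $n$ and bias at most $\alpha$.

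Convergence theorems concern the case $\alpha\asymp\epsilon$. We allow $\alpha/\epsilon$ to be arbitrarily large.

## 3 The query cost of stable explanations

All proofs are in Appendix B.

### 3.1 Two first moments suffice for convergence

**Theorem 3.1.** Let $\epsilon>0$ and $\delta\in(0,1)$. For every integrable $a$ and every
$$n\ge C\,\frac{A^2+B^2\log(2/\delta)}{\epsilon^2},$$
there is a non-adaptive method with budget $n$ such that $\mathbb P(\|W-w(f)\|\le\epsilon)\ge1-\delta$ for all $f$.

**Corollary 3.2.** For the limit of LIME, at every kernel width, it suffices that
$$n\ge C\min\{e^{1/\sigma^2},d\}\,\frac{d+\log(2/\delta)}{\epsilon^2}.$$

At the default $\sigma=0.25$, this replaces the factor $e^{64}d^5\log(4d/\delta)$ of [15] by $d(d+\log(2/\delta))$.

### 3.2 Stability costs as much as convergence

**Theorem 3.3 (main theorem).** Let $\mathcal P$ be atomless, $0<\delta\le1/100$ and $0<\epsilon\le\alpha\le B/20$. Then
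$$c\,\frac{A_{23\alpha}^2+B^2\log(1/\delta)}{\epsilon^2}\le N(\epsilon,\delta,\alpha)\le C\,\frac{A_{\alpha/2}^2+B^2\log(1/\delta)}{\epsilon^2}.$$
In particular, whenever $\epsilon\le\alpha\le A/(60\sqrt d)$,
$$N(\epsilon,\delta,\alpha)\asymp\frac{A^2+B^2\log(1/\delta)}{\epsilon^2}.$$

**Corollary 3.4.** Take $\kappa=1$, $\lambda=0$ and independent centered Gaussian, Laplace or uniform coordinates of variance $\sigma^2$. For $\delta\le1/100$ and $\epsilon\le\alpha\le1/(100\sigma)$,
$$N(\epsilon,\delta,\alpha)\asymp\frac{d+\log(1/\delta)}{\sigma^2\epsilon^2}.$$

These are the three continuous samplers of [15], and they have $B\asymp1/\sigma$. Allowing an error equal to a small fixed fraction of the largest explanation therefore saves only a constant factor, however small $\epsilon$ is.

**Theorem 3.5.** Let $\mathcal P$ be atomless. For every $n\ge1$ and $\alpha\ge0$:

1. $\frac13A_{3\alpha}\le\sqrt{n\,v(n,\alpha)}\le A_\alpha\le A$.
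2. $\sqrt{n\,v(n,\alpha)}\ge A\big(1-\frac32(\alpha\sqrt d/A)^{2/3}\big)$. In particular, $v(n,0)=A^2/n$.
3. If the law of $a$ is rotation invariant, as for GLIME-Gauss, then $\sqrt{n\,v(n,(1-\gamma)B)}\ge\gamma^2A/(2\pi)$ for $0<\gamma\le1$.

The constant output $0$ has bias $B$ and no variance. By part 3, any fixed relative improvement on that bias already forces variance of order $A^2/n$.

### 3.3 LIME's finite set of masks gives no shortcut

On a finite set, different runs can deliberately query the same points. This helps little when the expected number $h=qd$ of deleted features is large.

**Theorem 3.6.** Consider the limit of LIME with $d\ge2$ and $h\ge C\log d$. Let $\delta\le1/100$ and $\epsilon\le\alpha\le1/(100\sqrt q)$, and put
$$n_*=\frac{d+\log(1/\delta)}{q\epsilon^2}.$$

1. $c\min\{n_*,h^2\}\le N(\epsilon,\delta,\alpha)\le Cn_*$.
2. $N(\epsilon,\delta,\alpha)\ge c\min\Big\{\dfrac{d}{\epsilon^2\log(2+d/\epsilon)}+\dfrac{\log(1/\delta)}{q\epsilon^2},\ e^{ch}\Big\}$.
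3. A non-adaptive, $(\epsilon,\delta)$-stable and $\alpha$-faithful method needs $c\min\{n_*,e^{ch}\}$ queries.

Moreover, if $\sigma$ is fixed, $d\to\infty$, $n=o(d^2)$ and $\alpha=o(1)$, then
$$v(n,\alpha)=(1+o(1))\frac{d}{pqn}.$$

## 4 Related work

**Convergence of explanations.** The analysis in [15] follows Garreau and von Luxburg [6] and Garreau and Mardaoui [5]. For the closely related weighted Banzhaf values, Li, Yu and Low [10] obtain $O(d\epsilon^{-2}\log(1/\delta))$ queries at fixed weight. Their optimized bound has the form $A^2\epsilon^{-2}\log(2/\delta)$. Wang and Jia [16] prove an $\Omega(1/\epsilon)$ lower bound for estimating Banzhaf values. These results concern accuracy.

**Monte Carlo integration.** Theorem 3.1 combines known tools: a change of density of the kind behind the little Grothendieck theorem [13], and the mean estimator of Lugosi and Mendelson [11]. Densities proportional to $(a^\top Ma)^{1/2}$ also appear in Beh and Morio [2]. The density proportional to $\|a\|$ is classical.

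**Bias, variance and reproducibility.** Variance lower bounds under a bias constraint were developed by Low [12] and by Derumigny and Schmidt-Hieber [4]. Ahn et al. [1] prove trade-offs for reproducibility with inexact oracles. In those settings two runs receive different data. Our model is deterministic, and the method controls all the randomness. After a reduction to a statistical experiment, we use a Cramér–Rao argument in the style of [4, 7, 12], together with a smooth version of Huber's location functional [9].

**Pseudodeterminism.** Exact agreement, $\epsilon=0$, is the pseudodeterministic setting. There, Goldreich, Goldwasser and Ron [8] prove lower bounds by changing rarely queried coordinates. Our comparison of two non-colliding runs follows an idea of Benjamini, Schramm and Wilson [3]. To our knowledge, the lower bounds for $\epsilon\ll\alpha$ are new, as is the smooth self-consistent freezing of frequently queried coordinates in Lemma B.4.

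## 5 Conclusion

For every atomless GLIME sampler, two first moments determine the cost of a stable, coarsely faithful explanation. The same holds for LIME in the range of Theorem 3.6(1). For adaptive methods on the cube with $n_*\gg h^2$, our bounds do not match. At fixed $\sigma$ and subexponential budgets the gap is logarithmic, and it can be larger when $\sigma$ shrinks with $d$. All lower bounds are worst-case over bounded models, so additional structure in $f$ may reduce the cost.

## A More discussions

### A.1 Idea of the lower bounds

If the values of $f$ are random, the Cramér–Rao inequality forces the output to fluctuate. That fluctuation could come entirely from $f$, in which case it says nothing about seeds. We therefore set $f=0$ wherever the method queries often. Two runs then rarely read the same random value, so they behave like runs on independent models.

Changing $f$ also changes where an adaptive method looks, so the frozen set must solve a fixed-point equation. The main step is to show that the solution varies smoothly with the parameter of the model and reveals little about it.

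### A.2 Theorem 3.6 needs a condition on $h$

Let $D$ be the number of deleted features. By (3) below, $\|a\|\le2D/q+4$. Querying the $d+1$ masks with $D\le1$ and ignoring the rest has error at most
$$\mathbb E[\|a\|1_{D\ge2}]\le(2/q+2)\,\mathbb E[D(D-1)]\le3qd^2.$$
This method is deterministic. Hence $N\le d+1$ for every $\epsilon$ once $3qd^2\le\alpha$.

## B Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

For $M\succeq0$ and an independent $\xi\sim\mathcal N(0,M)$,
$$\mathbb E(b^\top Mb)^{1/2}=\sqrt{\pi/2}\,\mathbb E|\langle\xi,b\rangle|\le\sqrt{(\pi/2)\operatorname{tr}M}\;B(b).\tag{2}$$

*Proof of Theorem 3.1.* If $\epsilon\ge B$, output $0$. Otherwise put $\beta=B^2/A^2$ and $g=(a^\top(M+\beta I)a)^{1/2}$. Choose $M\succeq0$ of trace one to maximize $G=\mathbb Eg$. By (2), $G\le(\sqrt{\pi/2}+1)B$, so $G^2\le6B^2$.

Let $S=\mathbb E[aa^\top/g]$, with integrand zero where $a=0$. Since $\|a\|^2/g\le\|a\|/\sqrt\beta$, we may differentiate $G$ under the expectation. Optimality in the direction $uu^\top-M$ gives $u^\top Su\le\operatorname{tr}(MS)$ for each unit $u$. Therefore
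$$G=\operatorname{tr}((M+\beta I)S)\ge\|S\|+\beta\operatorname{tr}S.$$

Draw $z$ from $(g/G)\mathcal P$ and put $X=Ga(z)f(z)/g(z)$. Then $\mathbb EX=w(f)$ and $\mathbb EXX^\top\preceq GS$. The covariance of $X$ thus has norm at most $6B^2$ and trace at most $6A^2$.

We now use [11, Theorem 1]. From $n\ge C\log(2/\delta)$ independent copies of a vector with covariance $\Gamma$, its mean can be estimated within $C\sqrt{(\operatorname{tr}\Gamma+\|\Gamma\|\log(2/\delta))/n}$ with probability $1-\delta$. The estimator needs no knowledge of the distribution. The condition on $n$ holds because $\epsilon<B$, and the theorem follows. ∎

*Proof of Corollary 3.2.* Here $\Sigma=pqI+p^2\mathbf 1\mathbf 1^\top$. By (1), $A^2\le d/(pq)$ and $B^2\le1/(pq)\le4e^{1/\sigma^2}$. If $\Pi$ is the projection onto $\mathbf 1^\perp$, then
$$a(z)=-\frac{\Pi(\mathbf 1-z)}{pq}+\frac{(I-\Pi)z}{pq+p^2d}.\tag{3}$$
The second term has norm at most $4$. Also $\mathbb E\|\mathbf 1-z\|\le qd$, and $\mathbb E|\langle\Pi u,\mathbf 1-z\rangle|\le q\sqrt d$ for unit $u$. Hence $A\le2d+4$ and $B\le2\sqrt d+4$. Apply Theorem 3.1 with the better pair of bounds. ∎

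### B.2 Runs of a method on a random model

In B.2–B.4, fix a method with budget $n$ and a measurable partition of $\mathbb R^d$ into $J$ cells. Put
$$a_j=\mathbb E[a\,1_{\text{cell }j}],\qquad\rho=\max_j\|a_j\|.$$
We use models with a constant value $f_j\in\{-1,0,1\}$ on each cell, so that $w(f)=\sum_ja_jf_j$.

For each seed, the method is then a ternary decision tree of depth at most $n$. We may assume that it never reads a cell twice. A *run* $R$ consists of a seed and a leaf. It determines the set $Q(R)$ of cells read, the answers $e_j(R)$ and the output $W(R)$. Let $\mu$ be the finite measure on runs given by the law of the seed and counting measure on leaves.

For $s,t\in\mathbb R^J$, define unit vectors $y_j\in\mathbb R^3$ by
$$y_j(0)=\sin t_j,\quad y_j(1)=\cos t_j\sin\Big(\frac\pi4+\frac{s_j}2\Big),\quad y_j(-1)=\cos t_j\cos\Big(\frac\pi4+\frac{s_j}2\Big).$$
Draw the $f_j$ independently with $\mathbb P(f_j=e)=y_j(e)^2$. Then $\mathbb Ef_j=\cos^2t_j\sin s_j$. If at most $T$ of the $t_j$ are nonzero,
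$$\Big\|\mathbb Ew(f)-\sum_ja_j\sin s_j\Big\|\le T\rho.\tag{4}$$

The run has law $\Xi^2\mu$, where $\Xi(R)=\prod_{j\in Q(R)}y_j(e_j(R))$. Only finitely many such products occur, which justifies differentiation in $(s,t)$ under the integrals below. Norms and inner products of $\Xi$ are taken in $L_2(\mu)$. Let $\nu_j=\nu_j(s,t)$ be the probability that cell $j$ is read, so $\sum_j\nu_j\le n$.

**Lemma B.1.** Along any smooth curve $(s,t)$, with dots denoting derivatives,
$$\|\dot\Xi\|^2=\sum_j\nu_j\big(\dot t_j^2+\tfrac14\dot s_j^2\cos^2t_j\big),\qquad|\dot\nu_j|\le2\|\dot\Xi\|,\qquad\sum_{j:\nu_j>0}\frac{\dot\nu_j^2}{\nu_j}\le4n\|\dot\Xi\|^2.$$

*Proof.* Fix the seed and grow its tree one query at a time. A query to $j$ replaces a leaf with product $\xi$ by three leaves with products $\xi y_j(e)$. Since $\langle y_j,\dot y_j\rangle=0$,
$$\sum_e(\dot\xi y_j(e)+\xi\dot y_j(e))^2=\dot\xi^2+\xi^2\|\dot y_j\|^2.$$
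Here $\xi^2$ is the probability of reaching the query, and $\|\dot y_j\|^2=\dot t_j^2+\frac14\dot s_j^2\cos^2t_j$. Summing over queries and averaging over seeds gives the identity.

By Cauchy–Schwarz, $\dot\nu_j^2\le4\nu_j\int_{\{j\in Q\}}\dot\Xi^2d\mu$. Both inequalities follow, since $\nu_j\le1$ and $|Q|\le n$. ∎

Let $0<\zeta<1/2$. Call cell $j$ *frozen* if $t_j=\pi/2$, so that $f_j=0$ surely. Call $(s,t)$ *$\zeta$-diffuse* if every unfrozen cell has $\nu_j\le\zeta/n$.

**Lemma B.2.** Let $(s,t)$ be $\zeta$-diffuse. The conclusions below refer to the joint randomness of the model and the seed.

(a) If the method has variance at most $v$, then $\mathbb E\|W-\mathbb EW\|^2\le v/(1-2\zeta)$.

(b) Suppose it is $(\epsilon,\delta)$-stable and $\alpha$-faithful, with $\delta,\zeta\le1/100$. Then some $x_0\in\mathbb R^d$ satisfies
$$\mathbb P(\|W-x_0\|>2\epsilon)\le2\delta,\qquad\|x_0-\mathbb Ew(f)\|\le\alpha+2\epsilon+2\sqrt{\rho A}.$$

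*Proof.* Generate two runs with independent seeds in two ways: (I) on independent models, and (II) on one common model. Let $E$ be the event that they read no common unfrozen cell. On $E$, the pair has density $\Xi(R)^2\Xi(R')^2$ in both experiments. In (I), given either run, $E$ fails with probability at most $n\cdot\zeta/n=\zeta$.

(a) Put $U=\mathbb E\|W-\mathbb EW\|^2$, which is finite because there are finitely many models. Splitting according to $E$,
$$2U=\mathbb E_{\rm I}\|W-W'\|^2\le\mathbb E_{\rm II}\|W-W'\|^2+4\,\mathbb E_{\rm I}[\|W-\mathbb EW\|^21_{E^c}]\le2v+4\zeta U.$$

(b) Stability gives
$$\mathbb P_{\rm I}(E,\ \|W-W'\|>\epsilon)\le\delta.\tag{5}$$
So some value $x_0$ of $W'$ has $\mathbb P(\|W-x_0\|>\epsilon)\le\delta+\zeta$.

In (I), condition on a first run with $\|W-x_0\|>2\epsilon$. With probability at least $1-\delta-2\zeta\ge1/2$, both $E$ and $\|W'-x_0\|\le\epsilon$ hold, and then the event in (5) occurs. This proves the first claim.

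Next, $\mathbb E\|w(f)-\mathbb Ew(f)\|^2\le\sum_j\|a_j\|^2\le\rho A$. The three events
$$\|W-w(f)\|\le\alpha,\qquad\|w(f)-\mathbb Ew(f)\|\le2\sqrt{\rho A},\qquad\|W-x_0\|\le2\epsilon$$
fail with probabilities at most $1/2$, $1/4$ and $1/50$. They therefore intersect, which proves the second claim. ∎

### B.3 Frequently read cells can be frozen

**Lemma B.3.** Given $K$ vectors $s^1,\dots,s^K$, there is $t\in[0,\pi/2]^J$ with at most $2Kn^2/\zeta$ nonzero entries such that every $(s^i,t)$ is $\zeta$-diffuse.

*Proof.* Take a continuous $\chi:\mathbb R\to[0,\pi/2]$ equal to $0$ below $\zeta/(2n)$ and to $\pi/2$ above $\zeta/n$. By Brouwer's theorem, the equations $t_j=\chi(\max_i\nu_j(s^i,t))$ have a solution. It is diffuse for every $i$. If $t_j\ne0$, then $\sum_i\nu_j(s^i,t)>\zeta/(2n)$. These sums total at most $Kn$, which gives the count. ∎

Now let $s:\mathbb R^k\to\mathbb R^J$ be smooth, with $\|\nabla s_j\|\le1$. A *freezing of size $T$* on the ball $\|\theta\|\le r$ is a smooth map $t(\theta)$ such that, at every point of the ball:

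- $(s(\theta),t(\theta))$ is $\zeta$-diffuse;
- at most $T$ entries of $t(\theta)$ are nonzero;
- $\sum_{i=1}^k\|\partial_i\Xi\|^2\le n/(4-4\zeta)$, where $\partial_i$ is the total derivative in $\theta_i$.

**Lemma B.4.** A freezing exists with each of the following sizes:

(a) $T=\zeta^{-1}n^2e^{4\sqrt{n/\zeta}}$;

(b) $T=4\zeta^{-1}n^2(1+4rn^{3/2}/\zeta)^k$;

(c) $T=n^2/\zeta$, if the method is non-adaptive.

*Proof.* (a) Put $L=4\sqrt{n/\zeta}$. Choose a smooth $\chi:\mathbb R\to[0,\pi/2]$ equal to $0$ below $e^{-L}\zeta/n$ and to $\pi/2$ above $\zeta/n$, with $|x\chi'(x)|\le2/L$. This is possible by interpolating in $\log x$, because $\pi/2<2$.

Define $F_j(\theta,t)=\chi(\nu_j(s(\theta),t))$. For any variation of $(\theta,t)$, Lemma B.1 gives
$$\sum_j\nu_j\dot F_j^2\le\frac4{L^2}\sum_{\nu_j>0}\frac{\dot\nu_j^2}{\nu_j}\le\zeta\|\dot\Xi\|^2.\tag{6}$$

Suppose $(\partial_tF)x=x$ at some point. Taking $\dot\theta=0$ and $\dot t=x$ in (6) gives $\sum\nu_jx_j^2\le\zeta\sum\nu_jx_j^2$. Thus $x_j=0$ when $\nu_j>0$. When $\nu_j=0$, row $j$ of $\partial_tF$ vanishes, so again $x_j=0$. Hence $I-\partial_tF$ is invertible everywhere.

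The map $(\theta,t)\mapsto(\theta,t-F(\theta,t))$ of $\mathbb R^{k+J}$ therefore has invertible Jacobian. It is proper, since $F$ is bounded. By Hadamard's global inverse theorem, a proper smooth self-map of Euclidean space with everywhere invertible Jacobian is a diffeomorphism. So $t=F(\theta,t)$ has a unique solution $t(\theta)$, and this solution is smooth.

The solution is diffuse by the choice of $\chi$. A nonzero $t_j$ requires $\nu_j>e^{-L}\zeta/n$, which gives the stated size. Along the solution $\dot t=\dot F$, so Lemma B.1 and (6) yield
$$\|\partial_i\Xi\|^2\le\zeta\|\partial_i\Xi\|^2+\tfrac14\sum_j\nu_j(\partial_is_j)^2.$$
Summing over $i$ proves the third property.

(b) Apply Lemma B.3, with $\zeta/2$ in place of $\zeta$, to a net of the ball with mesh $\zeta/(2n^{3/2})$. Such a net exists with at most $(1+4rn^{3/2}/\zeta)^k$ points. Use the resulting $t$ for all $\theta$. By Lemma B.1, each $\nu_j$ is $\sqrt n$-Lipschitz in $\theta$, so the pair is $\zeta$-diffuse throughout the ball. The same lemma gives $\sum_i\|\partial_i\Xi\|^2\le n/4$.

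(c) Here $\nu_j$ does not depend on $(s,t)$. Freeze the cells with $\nu_j>\zeta/n$ and put $t_j=0$ elsewhere. ∎

### B.4 Lower bounds for a fixed partition

**Proposition B.5.** Let $V\in\mathbb R^{k\times d}$ satisfy $\|V\|\le1$. Put $A_V=\sum_j\|Va_j\|$ and $\phi_j=Va_j/\|Va_j\|$, with $0/0=0$. Let $\psi$ be the identity or $\arctan$, and set $s_j(\theta)=\psi(\langle\phi_j,\theta\rangle)$. Suppose there is a freezing of size $T$ on the ball of radius $r$. Then, for $u$ uniform on the unit sphere of $\mathbb R^k$,
$$\Delta\ge\frac kr\Big(A_V\,\mathbb E[u_1\sin\psi(ru_1)]-\frac{\alpha'\|V\|_F}{\sqrt k}\Big)\tag{7}$$
holds in each of the following cases.

(a) The method has bias at most $\alpha$ and variance at most $v$, and
$$\Delta=\frac{\sqrt{nv}}{1-2\zeta},\qquad\alpha'=\alpha+T\rho.$$

(b) The method is $(\epsilon,\delta)$-stable and $\alpha$-faithful, $\delta\le\zeta=1/100$, and
$$\Delta=410\,\epsilon\sqrt n,\qquad\alpha'=\alpha+7\epsilon+2\sqrt{\rho A}+T\rho.$$

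In particular, for $\psi$ the identity and $r=\tau\sqrt k$,
$$\Delta\ge(1-\tau^2/2)A_V-\alpha'\|V\|_F/\tau.\tag{8}$$

*Proof.* Put $w^\circ(\theta)=\sum_ja_j\sin s_j(\theta)$. In each case we construct a $C^1$ map $m$ on the ball with
$$\|m-w^\circ\|\le\alpha',\qquad\operatorname{div}(Vm)\le\Delta.$$
This suffices. By the divergence theorem, the average of $\operatorname{div}(Vm)$ over the ball is $(k/r)\mathbb E\langle u,Vm(ru)\rangle$. Rotation invariance gives
$$\mathbb E\langle u,Vw^\circ(ru)\rangle=A_V\mathbb E[u_1\sin\psi(ru_1)],$$
and $\mathbb E\|V^\top u\|\le\|V\|_F/\sqrt k$. This proves (7). For (8), use $x\sin x\ge x^2-x^4/6$, $\mathbb Eu_1^2=1/k$ and $\mathbb Eu_1^4\le3/k^2$.

*Case (a).* Let $m(\theta)=\mathbb E_\theta W$. The bias bound and (4) give $\|m-w^\circ\|\le\alpha'$. We have $W\in L_2(\mu)$, because every leaf is reached on one of finitely many models. Since $\int\Xi\,\partial_i\Xi\,d\mu=0$,
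$$\operatorname{div}(Vm)=2\int\langle V(W-m)\Xi,\nabla\Xi\rangle\,d\mu\le2\sqrt{\frac v{1-2\zeta}}\sqrt{\frac n{4-4\zeta}}\le\Delta.$$
The first inequality is Cauchy–Schwarz together with Lemma B.2(a).

*Case (b).* The output need not have a mean. Put $\ell(x)=(\epsilon^2+\|x\|^2)^{1/2}$, and let $m(\theta)$ minimize the finite, strictly convex function
$$x\mapsto\mathbb E_\theta[\ell(W-x)-\ell(W)].$$
Note that $\|\nabla\ell\|\le1$ and $\nabla^2\ell\succeq\epsilon^2\ell^{-3}I$.

Take $x_0$ from Lemma B.2(b), so that $\|W-x_0\|\le2\epsilon$ with probability at least $0.98$. On that event,
$$\ell(W-x)-\ell(W-x_0)\ge\|x-x_0\|-(2+\sqrt5)\epsilon.$$
The left side is always at least $-\|x-x_0\|$. Its expectation is therefore at least $0.96\|x-x_0\|-4.3\epsilon$. Thus $m$ exists and $\|m-x_0\|\le5\epsilon$. Lemma B.2(b) and (4) now give $\|m-w^\circ\|\le\alpha'$.

On the same event $\|W-m\|\le7\epsilon$, so
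$$H:=\mathbb E_\theta\nabla^2\ell(W-m)\succeq\frac{0.98}{50^{3/2}\epsilon}I\succeq\frac I{400\epsilon}.$$
Apply the implicit function theorem to $\mathbb E_\theta\nabla\ell(W-m)=0$. It shows that $m$ is $C^1$ and that
$$H\,\partial_im=2\int\nabla\ell(W-m)\,\Xi\,\partial_i\Xi\,d\mu.$$
Consequently
$$\operatorname{div}(Vm)=2\int\langle VH^{-1}\nabla\ell(W-m)\,\Xi,\nabla\Xi\rangle\,d\mu\le800\epsilon\sqrt{n/3.96}\le\Delta.\qquad∎$$

**Proposition B.6.** Suppose the method is $(\epsilon,\delta)$-stable and $\alpha$-faithful, with $\delta\le1/100$. For every unit $u\in\mathbb R^d$,
$$8\epsilon\sqrt{\frac n{\log(1/\delta)}}\ge\sum_j|\langle u,a_j\rangle|-2\alpha-8\epsilon-2\big(2\sqrt{\rho A}+400n^3\rho\big).$$

*Proof.* Put $K=\lceil2\sqrt{n/\log(1/\delta)}\rceil\le n$. For $0\le i\le K$, let
$$s^i_j=\frac{i\pi}{2K}\operatorname{sign}\langle u,a_j\rangle.$$
Lemma B.3 with $\zeta=1/100$ supplies a common $t$ with at most $400n^3$ nonzero entries. Let $\Xi_i$ correspond to $(s^i,t)$, and let $x_i$ be its center from Lemma B.2(b).

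All vectors $y_j^i$ have nonnegative entries, and
$$\langle y_j^i,y_j^{i+1}\rangle\ge\cos(\pi/(4K))\ge e^{-1/K^2}.$$
Induction on the depth of the tree gives $\langle\Xi_i,\Xi_{i+1}\rangle\ge e^{-n/K^2}\ge\delta^{1/4}$.

Suppose $\|x_i-x_{i+1}\|>4\epsilon$. Then the event $\|W-x_i\|\le2\epsilon$ has probability at least $1-2\delta$ under $\Xi_i^2\mu$ and at most $2\delta$ under $\Xi_{i+1}^2\mu$. Cauchy–Schwarz on this event and on its complement gives $\langle\Xi_i,\Xi_{i+1}\rangle\le2\sqrt{2\delta}<\delta^{1/4}$, a contradiction. Hence
$$\|x_K-x_0\|\le4\epsilon K\le4\epsilon+8\epsilon\sqrt{n/\log(1/\delta)}.$$

By Lemma B.2(b) and (4), the points $x_0$ and $x_K$ lie within $\alpha+2\epsilon+2\sqrt{\rho A}+400n^3\rho$ of $0$ and $\sum_ja_j\operatorname{sign}\langle u,a_j\rangle$, respectively. Taking inner products with $u$ finishes the proof. ∎

### B.5 Proof of Theorem 3.3, Corollary 3.4 and Theorem 3.5

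**Lemma B.7.** For $\beta\ge0$, with $V$ ranging over $d\times d$ matrices,
$$A_{\sqrt2\beta}\le\sqrt2\max_{\|V\|\le1}\big(\mathbb E\|Va\|-\beta\|V\|_F\big).$$

*Proof.* Both sides are Lipschitz in $a\in L_1(\mathcal P)$. We may therefore assume that $a$ is constant on finitely many cells of positive mass. Restrict $b$ to be constant on those cells too, which can only increase the infimum.

In this finite-dimensional space, use the pairing $\mathbb E\langle b,\varphi\rangle$. The unit ball of the norm $B(\cdot)$ is the polar of
$$\mathcal D=\operatorname{conv}\{fu:\ f\text{ is cellwise }\pm1,\ \|u\|=1\}.$$
Its dual norm $\Lambda$ therefore has unit ball $\mathcal D$. The minimax theorem gives
$$A_{\sqrt2\beta}\le\max_{\varphi:\ \|\varphi(z)\|\le1}\big(\mathbb E\langle a,\varphi\rangle-\sqrt2\beta\Lambda(\varphi)\big).$$

Write a maximizer as $\varphi=\Lambda\sum_i\gamma_if_iu_i$, with convex weights $\gamma_i$ and $\Lambda=\Lambda(\varphi)$. For $\eta>0$, put
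$$M=\Lambda^2\sum_i\gamma_iu_iu_i^\top+\eta I.$$
Jensen's inequality gives $\varphi(z)\varphi(z)^\top\preceq M$, so $\varphi(z)^\top M^{-1}\varphi(z)\le1$. The matrix $V=(I+M^{-1})^{-1/2}$ then satisfies
$$\|V\|\le1,\qquad\|V\|_F^2\le\Lambda^2+d\eta,\qquad\|V^{-1}\varphi(z)\|^2\le2.$$
Thus $\mathbb E\langle a,\varphi\rangle\le\sqrt2\,\mathbb E\|Va\|$ and $\Lambda\ge\|V\|_F-\sqrt{d\eta}$. Let $\eta\to0$. ∎

Now let $\mathcal P$ be atomless. Approximate $a$ in $L_1$ by simple functions, and subdivide their cells into pieces of small $\|a\|\mathcal P$-mass. Along the resulting partitions,
$$\rho\to0,\qquad A_V\to\mathbb E\|Va\|,\qquad\sum_j|\langle u,a_j\rangle|\to\mathbb E|\langle u,a\rangle|.$$
The size $T$ in Lemma B.4(a) does not depend on the partition. Propositions B.5 and B.6 therefore hold with these limits and with $\rho=0$. In Proposition B.5(a) we may then let $\zeta\to0$.

*Proof of Theorem 3.3.* Apply (8) in case (b), with $\tau=1$ and $\alpha'\le8\alpha$. Maximizing over $V$ and using Lemma B.7,
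$$410\,\epsilon\sqrt n\ge\tfrac12\max_{\|V\|\le1}\big(\mathbb E\|Va\|-16\alpha\|V\|_F\big)\ge\frac{A_{23\alpha}}{2\sqrt2}.$$
Proposition B.6 gives $8\epsilon\sqrt{n/\log(1/\delta)}\ge B-10\alpha\ge B/2$. Together these prove the lower bound.

For the upper bound, choose $b$ with $B(a-b)\le\alpha/2$ and $A(b)\le A_{\alpha/2}+B$. Then $B(b)\le2B$. Apply Theorem 3.1 to $b$ with accuracy $\epsilon/2$ and failure probability $\delta/2$. The resulting method is $(\epsilon,\delta)$-stable and $\alpha$-faithful.

Finally, (2) with $M=I$ gives $A\le\sqrt{\pi d/2}\,B$ and $A_\alpha\ge A-\sqrt{\pi d/2}\,\alpha$. So $\alpha\le A/(60\sqrt d)$ implies both $\alpha\le B/20$ and $A_{23\alpha}\ge A/2$. ∎

*Proof of Corollary 3.4.* Here $a=z/\sigma^2$, and $\mathbb E|z_1|\ge\sigma/\sqrt2$ for all three laws. Using $\|z\|\ge\|z\|_1/\sqrt d$ and (1), both $A/\sqrt d$ and $B$ lie in $[1/(\sqrt2\sigma),1/\sigma]$. Apply Theorem 3.3. ∎

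*Proof of Theorem 3.5.* Let $B(a-b)\le\alpha$. Sample from $\|b\|\mathcal P/A(b)$ and average $n$ copies of $A(b)fb/\|b\|$, or output $0$ if $A(b)=0$. The bias is at most $\alpha$ and the variance at most $A(b)^2/n$. This proves the upper bound in part 1.

For the lower bound, (8) with $\tau=1$ and Lemma B.7 give
$$\sqrt{nv}\ge\frac{A_{2\sqrt2\alpha}}{2\sqrt2}\ge\frac{A_{3\alpha}}3.$$

For part 2, take $V=I$ and $\tau=(\alpha\sqrt d/A)^{1/3}$ in (8). If $\alpha=0$, let $\tau\to0$ instead.

For part 3, rotation invariance gives $B=A\,\mathbb E|u_1|$. Use (7) with $V=I$ and $\psi=\arctan$. Since $x\sin\arctan x=x^2/\sqrt{1+x^2}\ge|x|-1$,
$$\sqrt{nv}\ge\frac dr\Big(\gamma B-\frac Ar\Big).$$
At $r=2A/(\gamma B)$, the right side is $d\gamma^2B^2/(4A)$, which is at least $\gamma^2A/(2\pi)$ by (2). ∎

### B.6 Proof of Theorem 3.6

The upper bound follows from (1) and Theorem 3.1. For the lower bounds, use a partition with one mask in each cell. Since $h\ge C\log d$ with $C$ large, we have $A\le\sqrt2\,d$ and
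$$\rho\le\frac{p^d\sqrt d}{pq}\le2d^{3/2}e^{-h}\le e^{-h/2}.$$
Consequently,
$$2\sqrt{\rho A}+T\rho\le1/100\qquad\text{whenever }T\le e^{h/4}.\tag{9}$$

**Choice of $V$.** For an integer $1\le k\le d/2$, take $k$ disjoint blocks of coordinates of even size $l=2\lfloor d/(2k)\rfloor$. Row $i$ of $V$ is supported on block $i$, where it has equally many entries $l^{-1/2}$ and $-l^{-1/2}$. The rows are orthonormal and orthogonal to $\mathbf 1$, so $\|V\|_F=\sqrt k$ and $Va=Vz/(pq)$.

The coordinates of $Vz$ are independent and centered, with variance $pq$ and fourth moment at most $3(pq)^2+pq/l$. Put $Y=\|Vz\|^2$. Then $\mathbb EY=kpq$. Since $klpq\ge h/4\ge1$,
$$\mathbb EY^2\le3(kpq)^2+kpq/l\le4(\mathbb EY)^2.$$
Hölder's inequality gives $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}/(\mathbb EY^2)^{1/2}$. Therefore
$$A_V\ge\tfrac12\sqrt{k/q}.\tag{10}$$

**The confidence term.** Suppose $400n^3\le e^{h/4}$. Apply Proposition B.6 with $u$ the single row of $V$ for $k=1$. By (9) and (10), its right side is at least $0.38/\sqrt q$. Hence
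$$n\ge c\,\frac{\log(1/\delta)}{q\epsilon^2}.\tag{11}$$

**The dimension term.** Suppose a freezing of size $T\le e^{h/4}$ exists for $\psi$ the identity, $r=\sqrt k$ and $\zeta=1/100$. Then $\alpha'\le0.09/\sqrt q$ in Proposition B.5(b). By (8) and (10), $410\epsilon\sqrt n\ge0.16\sqrt{k/q}$, so
$$n\ge c\,\frac k{q\epsilon^2}.\tag{12}$$

*Part 1.* We may assume $n\le ch^2$ with $c$ small. Lemma B.4(a) gives $T=100n^2e^{40\sqrt n}\le e^{h/4}$, and also $400n^3\le e^{h/4}$. Combine (11) and (12), with $k=\lfloor d/2\rfloor$.

*Part 2.* We may assume $n\le e^{ch}$, so (11) applies. The size in Lemma B.4(b) is at most $(nd)^{C_1k}$ for a universal $C_1\ge1$. Choose
$$k=\Big\lfloor\frac h{4C_1\log(nd)}\Big\rfloor.$$
For $c$ small and $C$ large, $1\le k\le d/2$, and $T\le e^{h/4}$. Thus (12) gives $n\log(nd)\ge cd/\epsilon^2$. Either $n\ge d/\epsilon^2$, or $\log(nd)\le2\log(2+d/\epsilon)$. In both cases the claim follows after adding (11).

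*Part 3.* We may assume $n\le e^{ch}$. Use Lemma B.4(c) with $k=\lfloor d/2\rfloor$, and combine (11) and (12).

*The sharp constant.* Sampling proportionally to $\|a\|$, as in B.5, gives $v(n,\alpha)\le A^2/n\le d/(pqn)$. At fixed $\sigma$, the law of large numbers gives $\|\Pi z\|^2/d\to pq$. Hence (1) and (3) imply $A^2=(1+o(1))d/(pq)$.

Take $\zeta=\sqrt n/d\to0$ in Lemma B.4(a). Then $T=e^{o(d)}$, so $T\rho\to0$. Apply (8) in case (a) with $V=I$. For every fixed $\tau\in(0,1)$,
$$\sqrt{n\,v(n,\alpha)}\ge(1-\tau^2/2-o(1))A.$$
Letting $\tau\to0$ completes the proof. ∎
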